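# How Many Imperfect Experts Does Kaplan–Meier Estimation Need? Minimax Rates for Contaminated Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional expert Kaplan–Meier estimator of Bladt and Dinesen is asymptotically biased when the expert overlooks false events. We determine how far this can be repaired when the expert's effectiveness is unknown. Each recorded event is reviewed by $L$ conditionally independent experts who never reject a true event. Expert $l$ detects a false event with a probability that is bounded away from zero and $\alpha_l$-Hölder in $k$ covariates, where $\alpha_l\le1$. The distributions of the observed time and of the true events are $\beta$-smooth in the covariates, whose density is bounded above and below. One expert does not permit consistent estimation. For $L\ge2$ and a contamination probability bounded away from zero, we find the minimax rate up to constants. It equals the rate of a perfect expert exactly when $\sum_l\alpha_l\ge\beta k/(2\beta+k)$, and below this threshold it depends on the parity of $L$. Contamination that may vanish can be harder to remove. For one covariate and even $L$ we find the minimax exponent in that case too, and below the threshold it is strictly smaller.

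**Keywords:** right-censoring, expert information, event adjudication, minimax lower bounds, moment matching.

## 1. Introduction

A recorded loan default or disability event need not be real. Bladt and Furrer [4] handle such contamination by replacing the event indicator in the Kaplan–Meier estimator with an expert's judgment. Bladt and Dinesen [3] add covariates and prove consistency and weak convergence for asymptotically unbiased experts. They also study a feasible expert of effectiveness $p_0<1$ and compute the bias that remains. Evaluating that bias requires a value for $p_0$.

We ask what any estimator can achieve when the effectiveness is unknown and may vary with the covariates. A single expert leaves the survival function unidentified. We therefore consider a panel of $L$ such experts and prove two minimax theorems.

The first theorem assumes that contamination is present at all covariate values. It gives the exact order of the risk for every panel size and dimension, with Hölder exponents $\alpha_l\le1$ that may differ between experts. The exponents add up, and the panel matches a perfect expert once their sum reaches a threshold. Below the threshold, an odd panel makes less use of its least regular member than an even panel does.

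The second theorem allows contamination to vanish, as the model of [3] does, and treats one covariate and even panels. Below the threshold the rate becomes polynomially slower. False events are the only material on which experts can be compared, and the least favourable ones are rare and clustered.

Incomplete adjudication is studied in [5], and identification from several raters goes back at least to [7]. The rejected events form a capture–recapture sample. For that problem, [6] gives efficiency bounds and estimators that attain them when the nuisance functions can be learned fast enough.

The closest minimax results concern other models. Close-pair estimators appear in [12]. Our exponent for even panels under persistent contamination has the form found for variance functions in [13] and for treatment effects in [11], where the lower bounds use designs with holes. Aronow and Lopatto [1] treat a constant variance with design densities bounded above and below, and both [1] and [8] use estimators with two spatial scales. Like [1], we represent signed moment corrections by product functions, absorb them into a common prior, and compare laws over connected components of the design. To our knowledge, the exponents for odd panels and for vanishing contamination have not appeared in this literature. They rest on the constructions in Lemma A.1 and in the proof of Theorem 4.1.

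Section 2 introduces the model. Sections 3 and 4 contain the two theorems, and Section 5 concludes. Lower bounds are proved in Appendix A and upper bounds in Appendix B.

## 2. Adjudication by a panel of experts

### 2.1. Preliminaries

Let $X\in(0,\infty)$ be the event time, $Y$ the contamination time, $C$ the censoring time, and $Z\in[0,1]^k$ a covariate with density $g$. As in [3], the record consists of
$$W=X\wedge Y\wedge C,\qquad \delta=1_{(W=X\wedge Y)},\qquad Z.$$
A recorded event ($\delta=1$) is *true* if $W=X$ and *false* otherwise. Write
$$H(t|z)=P(W\le t\mid z),\qquad H_1(t|z)=P(W\le t,\,W=X\mid z),\qquad \gamma(z)=P(\text{false event}\mid z).$$
If $X$ and $Y\wedge C$ are independent given $Z$, the conditional distribution function $F$ of $X$ satisfies
$$1-F(t|z)=\prod_{s\le t}\bigl(1-\mathrm d\Lambda(s|z)\bigr),\qquad \Lambda(t|z)=\int_{[0,t]}\frac{\mathrm dH_1(s|z)}{1-H(s-|z)},\tag{1}$$
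whenever $H(t|z)<1$. This is the basis of Beran's estimator [2].

We use the maximum norm on $\mathbb R^k$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on fixed parameters but not on $n$.

### 2.2. Experts of unknown effectiveness

**Definition 2.1 (The panel).** Expert $l\in\{1,\dots,L\}$ reports $\eta_l=\delta-R_l$. The rejection indicators $R_l$ are zero unless the event is false. Given $(X,Y,C,Z)$ with a false event, they are independent and $R_l\sim\mathrm{Bern}(p_l(Z))$. We observe $n$ iid copies of $(W,\delta,Z,\eta_1,\dots,\eta_L)$.

For $L=1$ and $p_1\equiv p_0$, the data have the same law as for the feasible expert of [3, Example 1]. Note that our experts examine the individual case, so they are independent given its true status.

Fix $\beta>0$, $1\ge\alpha_1\ge\dots\ge\alpha_L>0$, $\kappa\in(0,1/8]$, $\theta>0$ and $z_0\in(0,1)^k$.

**Assumptions 2.2 (The model).**

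1. $X$ and $Y\wedge C$ are independent given $Z$, $\ \kappa\le g\le1/\kappa$, and $H(\theta|z_0)\le1-\kappa$.
2. For each $t\in[0,\infty]$, the partial derivatives of $H(t|\cdot)$ and $H_1(t|\cdot)$ up to order $m=\lceil\beta\rceil-1$ are bounded by $1/\kappa$. Those of order $m$ are $(\beta-m)$-Hölder with constant $1/\kappa$.
3. $\kappa\le p_l\le1$, and $p_l$ is $\alpha_l$-Hölder with constant $1/\kappa$.

The smoothness used in [3] corresponds to $\beta=2$. Let $\mathcal P$ be the class of laws satisfying Assumptions 2.2. Let $\mathcal P_+$ be the subclass with $\gamma\ge\kappa$, where we call the contamination *persistent*. For either class $\mathcal Q$, put
$$\mathcal R_n(\mathcal Q)=\inf_{\hat F}\ \sup_{P\in\mathcal Q}\ \mathbb E_P\sup_{0\le t\le\theta}|\hat F(t)-F(t|z_0)|.$$

**Example 1 (One expert).** Let $Z$ be uniform. Given $Z=z$, let $X,Y,C$ be independent exponentials with rates $\lambda(z)/\theta$, $\gamma(z)/\theta$ and $(1-\lambda(z)-\gamma(z))/\theta$. True and false events then have probabilities $\lambda(z)$ and $\gamma(z)$. The time $W$ is independent of $Z$ and of the event type, and
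$$H(t|z)=1-e^{-t/\theta},\qquad H_1(t|z)=\lambda(z)H(t|z),\qquad F(\theta|z)=1-e^{-\lambda(z)}.$$
For $L=1$, the constant parameters $(\lambda,\gamma,p_1)=(\frac14,\frac14,\frac12)$ and $(\frac13,\frac16,\frac34)$ give the same law of the data. Hence $\mathcal R_n(\mathcal P_+)\ge(e^{-1/4}-e^{-1/3})/2$ for all $n$.

## 3. Minimax rates under persistent contamination

Put
$$D=2+\frac k\beta,\qquad A=\sum_{l=1}^L\alpha_l,\qquad A_*=\begin{cases}A,&L\text{ even},\\ A-\alpha_L,&L\text{ odd}.\end{cases}$$
With a perfect expert, the minimax rate is the usual regression rate $n^{-1/D}=n^{-\beta/(2\beta+k)}$.

**Theorem 3.1 (Minimax rate of a panel).** For $L\ge2$,
$$\mathcal R_n(\mathcal P_+)\asymp\begin{cases}n^{-1/D},&A\ge k/D,\\[2pt] n^{-(A+A_*)/(k+DA_*)},&A<k/D.\end{cases}$$
The lower bound holds even if $Z$ is uniform and the law of $(W,\delta,Z)$ is known. If the $\alpha_l$ are equal, it also holds when $p_1=\dots=p_L$.

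**Corollary 3.2 (Matching a perfect expert).** The rate $n^{-\beta/(2\beta+k)}$ is attainable over $\mathcal P_+$ if and only if $L\ge2$ and $A\ge\beta k/(2\beta+k)$.

This follows from Example 1 and Theorem 3.1, since $(A+A_*)/(k+DA_*)<1/D$ exactly when $A<k/D$. For $\beta=2$ the threshold is $2k/(4+k)<2$. Under the smoothness of [3], two Lipschitz experts therefore suffice in every dimension.

The role of parity can be seen from a pair of cases $i\neq j$. Let $R^*=\prod_lR_l$ and $G(t|z)=\mathbb E[1_{(W\le t)}R^*\mid z]$. Splitting according to which of the two events are false gives
$$\begin{aligned}&\mathbb E\Bigl[1_{(W_i\le t)}\delta_i\delta_j\prod_l(R_{jl}-R_{il})\Bigm|Z_i=z,Z_j=z'\Bigr]\\&\quad=H_1(t|z)G(\infty|z')+(-1)^LG(t|z)H_1(\infty|z')+O\bigl(\gamma(z)\gamma(z')|z-z'|^A\bigr).\end{aligned}\tag{2}$$
For even $L$, close pairs thus give a linear equation for $H_1$ with a small error. For odd $L$, the two main terms cancel at $t=\infty$ and $z=z'$. Our estimator then consults one expert on a third, more distant case. Theorem 3.1 shows that the resulting loss is unavoidable.

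**Example 2 (Exponents).** For $k=\beta=2$ and $\alpha_l=1/9$, the minimax exponents are as follows.

| $L$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| exponent | $0$ | $1/6$ | $5/24$ | $4/15$ | $3/10$ | $1/3$ |

In general, consider adding an expert with $\alpha_{L+1}\downarrow0$ to a panel with $L\ge2$ and $A<k/D$. In the limit, an even panel gains nothing. The exponent of an odd panel rises strictly, to $2A/(k+DA)$.

## 4. Minimax rates under arbitrary contamination

We now drop the requirement $\gamma\ge\kappa$. Assumptions 2.2 then allow any geometry of the contaminated region, because they restrict $Y$ only through $Y\wedge C$.

**Theorem 4.1 (Rare contamination is harder).** Let $k=1$, let $L$ be even, and let $A<1/D$. Put
$$e_A=\frac{A(2-A)}{1+DA(1-A)}.$$
For every $\varepsilon>0$,
$$n^{-e_A-\varepsilon}\lesssim\mathcal R_n(\mathcal P)\lesssim n^{-e_A}\log n.$$

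Cross-multiplication shows that $e_A<2A/(1+DA)$ exactly when $A<1/D$. So throughout this range the exponent is strictly smaller than in Theorem 3.1. For instance, $\beta=2$ and $A=1/5$ give $9/35$ instead of $4/15$.

**Remark 4.2 (The threshold is unchanged).** We have $e_A\to1/D$ as $A\uparrow1/D$, and $\mathcal P$ grows when the $\alpha_l$ decrease. For $k=1$, even $L$ and $A\ge1/D$, it follows that $\mathcal R_n(\mathcal P)=n^{-1/D+o(1)}$.

The upper bound chooses between two methods. Where contamination is common, it uses (2). Where it is rare, it uses the signed judgments $\delta\prod_l(1-R_lT_l)$, in which $T_l$ estimates $1/p_l$ by inverse binomial sampling [10] among nearby false events. The two error bounds cross at a contamination level that tends to zero polynomially in $n$.

## 5. Conclusion

The bias found in [3] cannot be removed with one expert of unknown effectiveness, but it can with two. Under persistent contamination, Theorem 3.1 gives the exact cost of doing so. Theorem 4.1 shows that persistence cannot be dropped below the threshold.

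We have not determined the rate without persistence for odd panels or for $k\ge2$. We also do not treat experts who reject true events, effectiveness that depends on the event time, or gains from $\alpha_l>1$. Our estimators use knowledge of the smoothness indices.

## Appendix A. Lower bounds

Lemma A.1 constructs kernels that single out the diagonal. Lemma A.2 turns them into random effectiveness functions, and Lemma A.3 uses these to hide true events among false ones.

We work in the family $(\lambda,\gamma,p)$ of Example 1, where $W$ carries no information and is dropped. We use Le Cam's method [14, Chapter 2] in the following form. Suppose $F(\theta|z_0)$ takes one value under each of two priors, the values differ by $d$, and the two mixtures have total variation distance at most $1/2$. Then the risk is at least $d/4$.

Fix a smooth even $\chi:\mathbb R^k\to[0,1]$ with $\chi(x)=1$ for $|x|\le1/2$ and $\chi(x)=0$ for $|x|\ge1$. Put $\chi_t=\chi(\cdot/t)$. Let $L\ge2$ and $0<8h\le s\le n^{-1/k}$, and put
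$$\bar r=h^{A_*}s^{A-A_*},\qquad h_j=4^jh,\qquad s_j=8^{-j}s.$$
Let $j_*$ be the largest $j$ with $8h_j\le s_j$, so that $s_{j_*}<256h_{j_*}$.

A *seed* is one of the following:

- a pair of distinct points within distance $h$;
- a triple of distinct points with $|x-x'|\le256h_j$ and $|x-x''|\le s_j$ for some $0\le j\le j_*$.

**Lemma A.1 (Diagonal kernels).** For each nonempty $S\subseteq\{1,\dots,L\}$ there is a function $K_S$ on $(\mathbb R^k)^S$ with the following properties.

1. $|K_S|\lesssim1$, and $K_S=1$ on constant tuples.
2. $K_S$ vanishes on every nonconstant tuple whose entries contain no seed.
3. $K_S(x)=\int\cos(\sum_l\omega_l\cdot x_l)\,\mu_S(\mathrm d\omega)$ for a real signed measure $\mu_S$ with
$$\int\prod_{l\in S}(s^{-1}+|\omega_l|)^{\alpha_l}\,|\mu_S|(\mathrm d\omega)\lesssim1/\bar r.$$

*Proof.* Call the last integral the cost. Consider a product of boundedly many factors $\chi_t(x_l-x_m)$. Let $t(l)$ be the minimum of $s$ and the scales of the factors involving $x_l$. Write each factor as a Fourier integral. Since $\hat\chi$ is real and rapidly decreasing, the cost of the product is $O(\prod_lt(l)^{-\alpha_l})$.

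Put $E_t(x)=\prod_{l<m}\chi_t(x_l-x_m)$, with indices in $S$. If $L$ is even or $|S|<L$, then $\sum_{l\in S}\alpha_l\le A_*$, and $K_S=E_h$ has all three properties.

Now let $L$ be odd and $|S|=L$. For each subset $T\subseteq S$ of even size, fix a partition of $T$ into pairs, and put
$$\Theta_t(x)=2^{1-L}\sum_{|T|\text{ even}}\ \prod_{\text{pairs }\{l,m\}\text{ of }T}\bigl(2\chi_t(x_l-x_m)-1\bigr).$$
This equals one on constant tuples. Suppose $x$ takes exactly two values, at distance at least $t$, and label them by signs $\sigma_l$. Each factor is then $\sigma_l\sigma_m$, so
$$\Theta_t(x)=2^{-L}\Bigl(\prod_l(1+\sigma_l)+\prod_l(1-\sigma_l)\Bigr)=0.$$
Define
$$K_S=\sum_{j<j_*}(\Theta_{h_j}-\Theta_{h_{j+1}})E_{s_j}+\Theta_{h_{j_*}}E_{s_{j_*}}.$$
The $j$th difference vanishes unless some pair of entries has distance in $(h_j/2,4h_j)$. Each pair qualifies for at most two values of $j$, which gives property 1.

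Suppose $x$ takes two values at distance greater than $h$. In every term whose first factor is nonzero, that distance is at most $s_j/2$, so $E_{s_j}(x)=1$. The sum therefore telescopes to $\Theta_h(x)=0$. If $x$ takes at least three values, any nonzero term exhibits a triple seed. This gives property 2.

Because $L$ is odd, each product in $\Theta_t$ omits an index $l$. The $j$th term thus has cost
$$\lesssim\max_l h_j^{-(A-\alpha_l)}s_j^{-\alpha_l}\le h_j^{-A_*}s_j^{-\alpha_L}\le2^{-j\alpha_L}/\bar r,$$
where we used $h_j\le s_j$ and $A_*\ge2\alpha_L$. Summing over $j$ gives property 3. ∎

For $c\in s\mathbb Z^k$, let $\varphi_c(z)=\prod_i(1-|z_i-c_i|/s)_+$, so that $\sum_c\varphi_c=1$. Let $\psi:\mathbb R^k\to[0,1]$ be $1/s$-Lipschitz. Let $Q$ be the set of points of $[0,1]^k$ within $3s$ of $\{\psi>0\}$.

**Lemma A.2 (Random fields).** There is a constant $\varepsilon_0>0$ such that, for large $n$, each array $\tau=(\tau_c)$ in $[0,1]$ has an associated random field $y^\tau:[0,1]^k\to\mathbb R^L$ with the following properties. We write $y^0$ for the field with $\tau\equiv0$.

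1. The supremum norm and $\alpha_l$-Hölder constant of $y_l^\tau$ are at most $1/(10L)$.
2. The field vanishes outside $Q$. Its restrictions to sets at mutual distances greater than $4s$ are independent.
3. Put $\rho=\varepsilon_0\bar r\psi\sum_c\tau_c\varphi_c$. For $J\le\log n$ distinct points $z_i$ and $t\in[0,L]^{J\times L}$, write $\langle t,y\rangle=\sum_{i,l}t_{il}y_l(z_i)$. Then
$$\Bigl|\log\frac{\mathbb Ee^{\langle t,y^\tau\rangle}}{\mathbb Ee^{\langle t,y^0\rangle}}-\sum_i\rho(z_i)\Bigl\{1-\prod_l(1-t_{il})\Bigr\}\Bigr|\lesssim J^L\|\tau\|_\infty\bar r\,1_{(\{z_i\}\text{ contains a seed})}+\frac1n.$$

*Proof.* Fix an integer $M\ge k/\alpha_L$. By inverting a Vandermonde matrix, choose a finitely supported signed measure $\varsigma$ on $[-1,1]$ with $\int x^j\varsigma(\mathrm dx)=1_{(j=1)}$ for $0\le j\le M$. We use only those $c$ for which $\psi\varphi_c\not\equiv0$.

Given $c$ and $S$, put $f_l=\psi\varphi_c$ for $l=\min S$, and $f_l=\chi_{2s}(\cdot-c)$ for the other $l\in S$. Expanding the cosine in Lemma A.1 into products gives
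$$\varepsilon_0\bar r(-1)^{|S|+1}K_S(x)\prod_{l\in S}f_l(x_l)=\int\prod_{l\in S}u_l(x_l)\,\nu_{c,S}(\mathrm du).\tag{3}$$
Here each $u_l(z)$ is $a(s^{-1}+|\omega_l|)^{-\alpha_l}f_l(z)$ times the sine or cosine of $\omega_l\cdot z$, and $a\le1$ is a constant chosen below. Thus $|u_l|\le as^{\alpha_l}$, the $\alpha_l$-Hölder constant of $u_l$ is $O(a)$, and $\|\nu_{c,S}\|\lesssim\varepsilon_0a^{-L}$.

Push $\nu_{c,S}\otimes\varsigma^{\otimes S}$ forward to the vector function with components $\zeta_lu_l$ for $l\in S$ and zero otherwise, where the $\zeta_l$ are the variables of $\varsigma^{\otimes S}$. Let $\Delta_c$ be the sum of these measures over $S$. It has total mass zero, and $\|\Delta_c\|\le1$ if $\varepsilon_0$ is small given $a$. Complete its negative part to a probability measure $P_c$ by adding an atom at the zero function. Then $P_c+\tau_c\Delta_c$ is also a probability measure.

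Let $N_c$ be the number of fixed points of a uniform permutation of $M$ objects. Classically, $\mathbb Ex^{N_c}=\sum_{j\le M}(x-1)^j/j!$. Independently for each $c$, add up $N_c$ independent draws from $P_c+\tau_c\Delta_c$. Let $y^\tau$ be the sum of the results over $c$. Each draw vanishes for $|z-c|\ge2s$, and $N_c\le M$. This gives property 2, and property 1 for small $a$.

Every draw satisfies $|\langle t,y\rangle|\lesssim w:=Js^{\alpha_L}=o(1)$. The contribution of $c$ to $\log\mathbb Ee^{\langle t,y^\tau\rangle}$ is therefore
$$\int(e^{\langle t,y\rangle}-1)\,\mathrm d(P_c+\tau_c\Delta_c)+O(w^{M+1}).$$
Also $\int e^{\zeta v}\varsigma(\mathrm d\zeta)=v+O(|v|^{M+1})$. Together with (3), this gives
$$\int e^{\langle t,y\rangle}\mathrm d\Delta_c=\varepsilon_0\bar r\sum_S(-1)^{|S|+1}\sum_{(i_l)_{l\in S}}K_S\bigl((z_{i_l})_l\bigr)\prod_{l\in S}f_l(z_{i_l})t_{i_ll}+O(w^{M+1}).$$
Multiply by $\tau_c$ and sum over $c$. The constant index tuples give the main term in property 3. The other tuples vanish unless there is a seed, and in total they are $O(J^L\|\tau\|_\infty\bar r)$. Only $O(J)$ grid points contribute, and $Jw^{M+1}=o(1/n)$ by the choice of $M$. ∎

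**Lemma A.3 (Hiding true events).** There is a constant $c_0\in(0,1)$ such that the following holds when $ns^k\le c_0$ and $n$ is large. Let $\lambda\in[\frac14,\frac12]$, $\gamma\in[0,\frac14]$ and $q_l\in[\frac13,\frac23]$ be measurable functions. Consider the laws of the sample under
$$\bigl(\lambda,\ \gamma,\ (q_le^{y^0_l})_l\bigr)\qquad\text{and}\qquad\bigl(\lambda+\gamma(1-e^{-\rho}),\ \gamma e^{-\rho},\ (q_le^{y_l^\tau})_l\bigr),$$
averaged over the fields. Their total variation distance is
$$\lesssim\|\tau\|_\infty\,\bar r\,n\Bigl(h^k\int_Q\gamma\Bigr)^{1/2}+n^{-1/2}.$$
The same holds if, in every component, $y_l$ is replaced by $\sum_{m=1}^Ly_m/m$.

*Proof.* Mark each observation with probability $\gamma(Z_i)$. In the first model, marked observations are false events. In the second, they are false with probability $e^{-\rho(Z_i)}$ and true otherwise. Unmarked observations have the same law in both models, and so do marked observations outside $Q$.

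Reveal all covariates and marks. Join marked points in $Q$ that are within distance $4s$, and call the connected components *clusters*. Different clusters have independent rejection patterns.

Consider a cluster of size $J\le\log n$ and $t\in\{0,1\}^{J\times L}$. The two values of $\mathbb E\prod R_{il}^{t_{il}}$ lie in $(0,1]$, and their ratio is
$$\exp\Bigl(-\sum_i\rho(z_i)1_{(t_i\ne0)}\Bigr)\frac{\mathbb Ee^{\langle t,y^\tau\rangle}}{\mathbb Ee^{\langle t,y^0\rangle}}.$$
Since $1-\prod_l(1-t_{il})=1_{(t_i\neq0)}$, the two moments differ by at most the error in Lemma A.2. For the variant, apply that lemma with $t_{im}$ replaced by $|t_i|/m$, where $|t_i|=\sum_lt_{il}$. The identity $1-\prod_m(1-|t_i|/m)=1_{(t_i\ne0)}$ gives the same conclusion.

By inclusion–exclusion, each of the $2^{JL}$ pattern probabilities differs by at most $2^{JL}$ times this error. Each is at least $4^{-JL}$ in the first model. With $B=128^L$, the $\chi^2$-divergence of the cluster is therefore
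$$\lesssim B^J\bigl(\|\tau\|_\infty^2\bar r^2\,1_{(\text{the cluster contains a seed})}+n^{-2}\bigr).\tag{4}$$

It remains to sum over clusters. Condition on $v\le3$ given observations. If they lie in one cluster of size $J$, they are the roots of a spanning forest with edges of length at most $4s$. There are at most $n^{J-v}/(J-v)!$ choices of the other vertices and at most $J^{J-v}$ forests. Each forest occurs with probability at most $(8s)^{k(J-v)}$. So the expectation of $B^{\text{cluster size}}$, on the event that the given observations share a cluster, is at most
$$\sum_{J\ge v}(Be)^J(8^kc_0)^{J-v}\lesssim1,$$
provided $Be\,8^kc_0\le1/2$.

Taking $v=1$ shows that $\mathbb E\sum_{\text{clusters}}B^J\lesssim n$. Since $B\ge e^2$, a cluster larger than $\log n$ occurs with probability $O(1/n)$. The expected number of seeds among marked points in $Q$ is
$$\lesssim\Bigl(n^2h^k+n^3\sum_jh_j^ks_j^k\Bigr)\int_Q\gamma\lesssim n^2h^k\int_Q\gamma,$$
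because $h_js_j=2^{-j}hs$. Taking $v=2,3$, the expected sum of (4) over clusters is $\lesssim\|\tau\|_\infty^2\bar r^2n^2h^k\int_Q\gamma+1/n$.

Squared Hellinger distance is subadditive over independent clusters and is bounded by $\chi^2$. Total variation is bounded by Hellinger distance. Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.1 (Lower bound).** Let $r$ be the claimed rate, and put $b=r^{1/\beta}$ and $\Psi=\chi_b(\cdot-z_0)$.

If $A\ge k/D$, take $p_l=1/2$ and $\gamma=1/2-\lambda$. Compare $\lambda=1/4$ with $\lambda=1/4+\tau_0r\Psi$ for a small constant $\tau_0$. Both laws belong to $\mathcal P_+$. Their $\chi^2$-divergence per observation is $\lesssim\tau_0^2r^2b^k=\tau_0^2/n$, which gives the bound.

If $A<k/D$, put $h=(n^2r^D)^{-1/k}$ and $s=(c_0/n)^{1/k}$. Then
$$h/s\to0,\qquad s/b\to0,\qquad\bar r\asymp r,\qquad n^2h^kb^kr^2=1.$$
Apply Lemma A.3 with $\psi=\Psi$, $\tau\equiv\tau_0$, $\lambda=\gamma=1/4$ and $q_l=1/2$. The derivatives of $1-e^{-\rho}$ of order $j$ are $O(\tau_0rb^{-j})$. Hence both priors are supported on $\mathcal P_+$ when $\tau_0$ is small. Their mixtures are at distance $O(\tau_0)+o(1)$, while the values of $F(\theta|z_0)$ differ by $\asymp\tau_0r$.

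In all these models $\lambda+\gamma=1/2$, so the law of $(W,\delta,Z)$ is fixed. The variant in Lemma A.3 gives the claim about identical experts. ∎

For Theorem 4.1 we use the scales
$$r=n^{-e_A},\qquad b=r^{1/\beta},\qquad h=r^{1/A},\qquad\ell=(nr)^{-1/(1-A)}.$$
The definition of $e_A$ and the inequality $e_A>A$ give
$$nr^2hb=\ell,\qquad h\ll1/n\ll\ell\ll b,\tag{5}$$
where each $\ll$ stands for a positive power of $n$.

**Proof of Theorem 4.1 (Lower bound).** Fix $\varepsilon>0$ and an integer $M\ge3/\varepsilon$. Put
$$r'=rn^{-2\varepsilon},\qquad w=n^{-1-\varepsilon},\qquad s=8h,\qquad\Psi=\chi_b(\cdot-z_0).$$
Let $y^0$ be the field of Lemma A.2 for $\psi\equiv1$. Cover the support of $\Psi$ by $O(b/\ell)$ disjoint intervals of length $\ell$, called cells.

With probability $1-O(n(nw)^M)=1-o(1)$, no interval of length $w$ contains more than $M$ covariate values. In Steps 1–3 we condition on such a design and on $y^0$, and we work in one cell $I$. The priors constructed there depend on neither the design nor $y^0$.

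*Step 1: states.* A *patch* consists of an interval $B\subset I$ of length at most $w$, a strength $\sigma\in[\frac18,\frac14]$, and functions $u_1,\dots,u_L$ that vanish outside $I$. A *state* $x=(\mathcal B,V)$ consists of a finite set of disjoint patches and a set $V\subset I$ disjoint from them. It specifies
$$\lambda=\tfrac14+r'\Psi1_V,\qquad\gamma=\sum_{\mathcal B}\sigma\Psi1_B,\qquad p_l=\tfrac12e^{y^0_l}\prod_{\mathcal B}(1+u_l).$$
Let $\Pi(x)$ be the resulting law of the outcomes of the observations in $I$.

Let $U$ be the set of points of $I$ farther than $4s$ from $\partial I$ and from all patches. Put $x^0=(\mathcal B,V\setminus U)$ and $x^1=(\mathcal B,V\cup U)$. In every state we use, $V\cap U$ is the part of $U$ to the left of some point, and the number of patches is at most $M^2+M+1$.

*Step 2: one patch imitates additional true events.* Let $B\subset U\setminus V$ be an interval of length at most $w$. Let $d\ge4s$ be its distance to $\partial I$ and the existing patches. Add a patch on $B$ with
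$$u_l(z)=(v_l-1)\bigl(1-\operatorname{dist}(z,B)/d\bigr)_+,\qquad v_l\in[1,1+ad^{\alpha_l}],$$
where $a$ is a small constant depending on $M$. These functions have $\alpha_l$-Hölder constants at most $a$ and vanish on the existing patches. Hence only the outcomes in $B$ are affected.

There are at most $M$ observations in $B$. The new law is therefore a polynomial $\sum_{j=0}^M\sigma^j\Pi_j(v)$, where $\Pi_j$ has degree at most $j$ in each $v_l$. At $\sigma=0$ it equals $\Pi(\mathcal B,V)$. At $\sigma=r'$ and $v=0$ it equals $\Pi(\mathcal B,V\cup B)$, because a false event that is never rejected looks like a true one.

Choose finitely supported signed measures $\mu_j$ on $[\frac18,\frac14]$ with $\int\sigma^i\,\mathrm d\mu_j=1_{(i=j)}$ for $0\le i\le M$. Lagrange extrapolation from $j+1$ equally spaced nodes in each permitted range of $v_l$ gives a signed measure $\pi_j$ with $\int\Pi_j\,\mathrm d\pi_j=\Pi_j(0)$ and $\|\pi_j\|\lesssim d^{-jA}$. Put $\nu_B=\sum_{j=1}^M(r')^j\mu_j\otimes\pi_j$. It has total mass zero, and since $r'd^{-A}\le1$,
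$$\Pi(\mathcal B,V\cup B)-\Pi(\mathcal B,V)=\int\Pi(\mathcal B+\text{patch},V)\,\mathrm d\nu_B,\qquad\|\nu_B\|\lesssim r'd^{-A}.\tag{6}$$

*Step 3: two genuine priors.* Given $x$, cut each interval of $V\cap U$ into consecutive pieces of length $w$, the last possibly shorter. Remove these pieces from $V$ from right to left, and apply (6) to each difference. This gives
$$\Pi(x)=\Pi(x^0)+\int\Pi(x')\,\mathcal K(x,\mathrm dx').$$
The signed kernel $\mathcal K$ adds one patch, preserves the stated form of $V\cap U$, and has total mass zero. As $A<1$,
$$\|\mathcal K(x,\cdot)\|\lesssim r'\Bigl(h^{-A}+\sum_{1\le i\le\ell/w}(iw)^{-A}\Bigr)\lesssim r'\bigl(h^{-A}+\ell^{1-A}/w\bigr)\lesssim n^{-\varepsilon}.$$
Put $\mathcal T(x,\cdot)=\sum_{j=1}^M\mathcal K^j(x^1,\cdot)$. Iteration yields, in total variation,
$$\Pi(x^1)=\Pi(x^0)+\int\Pi(x'^0)\,\mathcal T(x,\mathrm dx')+O(n^{-\varepsilon(M+1)}).$$
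Let $P_\emptyset$ be the point mass at the empty state, and define
$$P=\sum_{j=0}^MP_\emptyset|\mathcal T|^j,\qquad P'=P+\sum_{j=0}^{M-1}P_\emptyset|\mathcal T|^j\mathcal T.$$
Each signed term in $P'$ is dominated by the next term of $P$, so $P'\ge0$. The two measures have the same mass $1+o(1)$, and we normalize them. Their states have at most $M^2$ patches. Integrating the preceding identity against $P$ gives
$$\Bigl\|\int\Pi(x^1)\,\mathrm dP-\int\Pi(x^0)\,\mathrm dP'\Bigr\|\lesssim n^{-\varepsilon(M+1)}.\tag{7}$$

*Step 4: return to smooth models.* Draw the states independently across cells. There are $O(n)$ cells, so (7) shows that the two laws of the full sample are at distance $o(1)$.

In each cell, the set outside $U$ and the patches has length $O(h)$. On this set, change $\lambda$ to $1/4$ in the $P'$-model and to $1/4+r'\Psi$ in the $P$-model. Given the states and the field, the $\chi^2$-divergence per observation is $O(r'^2hb/\ell)$, which is $o(1/n)$ by (5). The $P'$-model now has $\lambda\equiv1/4$.

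In the $P$-model, the increment $r'\Psi$ is still missing on the patches. Condition on the states. Patches are at least $4s$ apart, so each $\varphi_c$ meets at most one of them. Also $r'=o(\bar r)$, since $\bar r=h^A=r$. We may therefore choose $\tau$ so that $1-e^{-\rho}=r'/\sigma$ on every patch of strength $\sigma$.

Lemma A.3, with $q_l=\frac12\prod_{\mathcal B}(1+u_l)$, then replaces the model by one with $\lambda=1/4+r'\Psi$ everywhere. Since $\int\gamma\lesssim wb/\ell$, the cost in total variation is
$$\lesssim rn(hwb/\ell)^{1/2}+n^{-1/2}=(nw)^{1/2}+n^{-1/2}=o(1).$$

Each cell has at most $M^2$ patches, and their functions vanish at the cell boundary. For small $a$, we thus have $q_l\in[\frac12,\frac23]$, and all effectiveness functions satisfy Assumptions 2.2. Both final priors are supported on $\mathcal P$, their mixtures are at distance $o(1)$, and their values of $F(\theta|z_0)$ differ by $\asymp r'$. As $\varepsilon$ was arbitrary, the bound follows. ∎

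## Appendix B. Upper bounds

Lemma B.1 is a maximal inequality. Lemma B.2 converts linear equations for $H_1$ into a Kaplan–Meier estimator, and Lemma B.3 supplies such equations from close pairs.

We use the first $N$ observations, where $N$ is an independent Poisson variable of mean $n/2$. If $N>n$, which has exponentially small probability, we return zero. We may thus analyse a Poisson sample, in which disjoint covariate regions are independent. The randomization can be averaged out because the loss is convex.

**Lemma B.1 (Maximal inequality).** Let $f_i$ be finitely many independent random right-continuous step functions on $[0,\infty]$. Let $V_i$ be $|f_i(0)|$ plus the total variation of $f_i$. Then
$$\mathbb E\sup_t\Bigl|\sum_i\bigl(f_i(t)-\mathbb Ef_i(t)\bigr)\Bigr|\le4\Bigl(\sum_i\mathbb EV_i^2\Bigr)^{1/2}.$$

*Proof.* Symmetrize with independent random signs, at the cost of a factor two. Given the $f_i$, each one is a mixture of functions $\pm V_i1_{(t_i\le t)}$. By Jensen's inequality it suffices to treat such functions. Order the $t_i$ and apply Doob's $L^2$ inequality to the signed partial sums. ∎

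Let $\pi(z)$ be the vector of the $d$ monomials of degree less than $\beta$ in $(z-z_0)/b$, beginning with the constant. Choose $d$ points in $(0,1)^k$ at which interpolation by polynomials of this degree is unique. Surround them by small fixed cubes, and let $Q_1,\dots,Q_d$ be their images under $x\mapsto z_0+bx$. If the cubes are small enough, every matrix whose $a$th row is a weighted average of $\pi^\top$ over $Q_a$ has a uniformly bounded inverse.

A *row of accuracy $r$* for $Q_a$ is a triple of statistics $\mathbb S(t)$, $\mathbb M$, $\mathbb N(t)$, $t\in[0,\infty]$, with the following property. After division by a common positive number, which may depend on $P$, they estimate
$$\int H_1(t|z)\,\mu(\mathrm dz)+\int H_1(\infty|z)\,\mu_t(\mathrm dz),\qquad\int\pi^\top\mathrm d\mu,\qquad\int\pi^\top\mathrm d\mu_t,$$
respectively, with expected supremum error $O(r)$. Here $\mu$ is a probability measure on $Q_a$, $\ 0\le\mu_t\le\mu$, and $\mu_\infty$ equals $0$ or $\mu$.

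Partition each $Q_a$ into congruent *coarse* cubes of side $\asymp n^{-1/k}$. For $h\le n^{-1/k}$, partition these into congruent *fine* cubes of side $\asymp h$.

**Lemma B.2 (From rows to survival functions).** Suppose $b\to0$ and $b^\beta+(nb^k)^{-1/2}\lesssim r\to0$. If every $Q_a$ has a row of accuracy $r$, then there is an estimator of $F(\cdot|z_0)$ with risk $O(r)$.

*Proof.* Stack the rows and solve
$$(\mathbb M+\mathbb N(\infty))\hat\vartheta(\infty)=\mathbb S(\infty),\qquad\mathbb M\hat\vartheta(t)=\mathbb S(t)-\mathbb N(t)\hat\vartheta(\infty).$$
Return zero if a matrix is singular. The solution is unaffected by rescaling rows, so the unknown normalizations are not needed. Let $\hat H_1(t)$ be the first entry of $\hat\vartheta(t)$.

Taylor's theorem gives $H_1(t|z)=\pi(z)^\top\vartheta(t)+O(b^\beta)$, with $\vartheta(t)$ bounded and with first entry $H_1(t|z_0)$. Both population matrices have bounded inverses, since their rows agree up to factors of one or two. Whenever the total row error is below a small constant, $\sup_t|\hat H_1(t)-H_1(t|z_0)|$ is bounded by a constant times that error plus $O(b^\beta)$. By Markov's inequality, the exceptional event has probability $O(r)$.

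Estimate $H$ in the same way from $\mathbb S(t)=\sum1_{(W_i\le t)}$, $\mathbb M=\sum\pi(Z_i)^\top$ and $\mathbb N=0$, summing over $Z_i\in Q_a$. Lemma B.1 over the coarse cubes gives accuracy $(nb^k)^{-1/2}$.

Replace $\hat H_1$ and $\hat H-\hat H_1$ by the running maxima of their positive parts, and let the new $\hat H$ be their sum. This increases the errors by at most a constant factor. If $\hat H(\theta)<1$, insert the estimates into (1) to obtain $\hat\Lambda$ and $\hat F$. Otherwise return zero.

When the errors are small, $1-\hat H(\theta)\ge\kappa/2$. Integration by parts then bounds $\sup_{t\le\theta}|\hat\Lambda-\Lambda|$ by a constant times the errors. The Duhamel equation [9] states that
$$\hat F(t)-F(t)=(1-F(t))\int_{[0,t]}\frac{1-\hat F(s-)}{1-F(s)}\,\mathrm d(\hat\Lambda-\Lambda)(s).$$
Since $1-F(\theta)\ge\kappa$, the integrand has uniformly bounded variation. A second integration by parts gives the same bound for $\hat F$. On the exceptional events the loss is at most one. ∎

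**Lemma B.3 (Rows from close pairs).** If $L$ is even and $\int_{Q_a}\gamma>0$, there is a row of accuracy
$$h^A+\Bigl(n^2h^k\int_{Q_a}\gamma\Bigr)^{-1/2}.$$
If $L\ge3$ is odd and $\gamma\ge\kappa$, there is a row of accuracy $h^{A_*}n^{-\alpha_L/k}+(n^2h^kb^k)^{-1/2}$.

*Proof.* For even $L$, sum over ordered pairs $i\ne j$ in the same fine cube of $Q_a$:
$$\mathbb S(t)=\sum1_{(W_i\le t)}\delta_i\delta_j\prod_l(R_{jl}-R_{il}),\qquad\mathbb N(t)=\sum1_{(W_j\le t)}R_j^*\pi(Z_i)^\top,\qquad\mathbb M=\mathbb N(\infty).$$
Write $z'\sim z$ for points in the same fine cube. Take
$$\mu_t(\mathrm dz)\propto g(z)\Bigl(\int_{z'\sim z}G(t|z')g(z')\,\mathrm dz'\Bigr)\mathrm dz,$$
normalized so that $\mu=\mu_\infty$ is a probability measure. Since $G(\infty|z)\asymp\gamma(z)$, the normalizing number for the row is $\asymp n^2h^k\int_{Q_a}\gamma$. Integrate (2), exchanging $z$ and $z'$ in its second term. This gives the required means with bias $O(h^A)$.

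For odd $L$, sum over distinct $i,j,m$, with $j$ in the fine cube of $i$ and $m$ in its coarse cube:
$$\mathbb S(t)=\sum1_{(W_i\le t)}\delta_i\,R_{jL}\prod_{l<L}(R_{jl}-R_{il})\cdot R_{m1}(R_{mL}-R_{iL}),$$
$$\mathbb M=\sum R_j^*R_{m1}R_{mL}\,\pi(Z_i)^\top,\qquad\mathbb N=0.$$
A summand of $\mathbb S$ vanishes unless $j$ and $m$ are false events. If $i$ is true, it equals $1_{(W_i\le t)}R_j^*R_{m1}R_{mL}$. These terms give $\int H_1(t|z)\mu(\mathrm dz)$ for the same measure $\mu$ that defines the mean of $\mathbb M$.

If $i$ is false, no rejection indicator occurs twice in the product. Its conditional mean is then
$$p_L(Z_j)\,p_1(Z_m)\bigl(p_L(Z_m)-p_L(Z_i)\bigr)\prod_{l<L}\bigl(p_l(Z_j)-p_l(Z_i)\bigr)=O(h^{A_*}n^{-\alpha_L/k}).$$
The normalizing number is $\asymp n^2h^kb^k$, which gives the stated bias.

In both cases, consider a coarse cube $I$ with $N_I$ observations. Its contribution has variation $V_I\lesssim N_I^3$. The contribution vanishes unless $I$ contains two observations in one fine cube, at least one of them a false event. Hence $V_I^2$ is at most a constant times $N_I^6$ times the number of such pairs. The count $N_I$ is Poisson with bounded mean, so summing over possible pairs gives
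$$\mathbb EV_I^2\lesssim n^2h^k\,\mathbb E(N_I+2)^6\int_I\gamma\lesssim n^2h^k\int_I\gamma.$$
Lemma B.1 now gives the stochastic terms. ∎

**Proof of Theorem 3.1 (Upper bound).** Let $r$ be the claimed rate, and put $b=r^{1/\beta}$ and $h=(n^2r^D)^{-1/k}$. Then
$$h\le n^{-1/k},\qquad n^2h^kb^k=r^{-2},\qquad nb^k\ge r^{-2},\qquad h^{A_*}n^{-(A-A_*)/k}\le r.$$
Lemmas B.3 and B.2 give risk $O(r)$. ∎

**Proof of Theorem 4.1 (Upper bound).** Use the scales in (5). Split the Poisson sample at random into $L+2$ independent folds, namely a main fold and folds $0,\dots,L$. For each $Q_a$, count the events of fold $0$ in $Q_a$ that expert 1 rejects. This count is Poisson with mean $\asymp n\int_{Q_a}\gamma$.

*Common contamination.* If the count is at least $b/\ell$, use the row of Lemma B.3 on the main fold. By Chebyshev's inequality, except with probability $O(\ell/b)=O(r^2)$, this choice is made only when $n\int_{Q_a}\gamma\gtrsim b/\ell$. The accuracy is then
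$$\lesssim h^A+(nhb/\ell)^{-1/2}=2r.$$

*Rare contamination.* Otherwise, put $m=\lceil\log^2n\rceil$ and cut $Q_a$ at every $m$th counted event. This gives at most $b/(\ell m)$ complete blocks and one remainder. By the tail bounds for gamma variables, with probability $1-O(1/n)$ every block $B$ has $n\int_B\gamma\lesssim m$, and every complete block has $n\int_B\gamma\gtrsim m$. Condition on such a fold $0$.

For each $l$, fix an expert $l'\ne l$. In each block $B$, list in sample order the events of fold $l$ that $l'$ rejects. These events are all false. Let $T_{Bl}$ be the position of the first one that $l$ also rejects, or zero if there is none.

The trials are iid with success probability $\bar p_{Bl}$, a weighted average of $p_l$ over $B$. Thus $T_{Bl}$ is dominated by a geometric variable with bounded moments. In a complete block the length of the list is Poisson with mean $\gtrsim m$, so $\mathbb ET_{Bl}=1/\bar p_{Bl}+O(1/n)$.

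For an observation of the main fold with $Z_i\in B$, put $\hat\eta_i=\delta_i\prod_l(1-R_{il}T_{Bl})$. Use the row
$$\mathbb S(t)=\sum_{Z_i\in Q_a}1_{(W_i\le t)}\hat\eta_i,\qquad\mathbb M=\sum_{Z_i\in Q_a}\pi(Z_i)^\top,\qquad\mathbb N=0,$$
with $\mu\propto g$ and normalizing number $\asymp nb$.

True events have $\hat\eta_i=1$. For a false event at $z$ in a complete block, independence of the folds gives the mean
$$\prod_l\bigl(1-p_l(z)\mathbb ET_{Bl}\bigr)=O(|B|^A+1/n).$$
In the remainder block this mean is $O(1)$. By concavity of $x\mapsto x^A$, the bias is
$$\lesssim\frac m{nb}\Bigl(1+\sum_B|B|^A\Bigr)+\frac1n\lesssim\frac m{nb}+\frac m{nb}\Bigl(\frac b{\ell m}\Bigr)^{1-A}b^A\lesssim m^Ar,$$
where the sum is over complete blocks and we used $\ell^{-(1-A)}=nr$.

The true events and $\mathbb M$ have stochastic error $O((nb)^{-1/2})$. The contributions of the false events are independent across blocks, with $\mathbb EV_B^2\lesssim m^2$. By Lemma B.1 their stochastic error is
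$$\lesssim\frac m{nb}\Bigl(1+\frac b{\ell m}\Bigr)^{1/2}.$$
Both errors are $O(r)$, since (5) gives $nb\ge r^{-2}n\ell$.

As $A<1/2$, we have $m^A\lesssim\log n$, so every selected row has accuracy $r\log n$. Lemma B.2, applied conditionally on fold $0$, completes the proof. ∎
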